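\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cond}{Cond}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\tfrac{\dd}{\dd t}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Analysis of Covariance Matrix Adaptation\\ on Curved Valleys of Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a convex quadratic function, the Covariance Matrix Adaptation Evolution Strategy (CMA-ES) adapts its covariance matrix toward the inverse of the Hessian. We ask what it learns when the minimizers form a curved valley, so that the Hessian has no inverse. We study the pure rank-$\mu$ update CMA-ES with a fixed finite population, started with a small step-size close to a hypersurface of minimizers whose second fundamental form is definite. Suppose that the learning rates are small and that their ratio $\kappa=\eta_m/\eta_C$ is large enough. We prove that the tangential covariance becomes proportional to the inverse of the second fundamental form, up to any prescribed error, that the normal variance scales as the square of the tangential variance, and that convergence is linear. This holds with high probability up to iteration $\exp(\eta_C^{-1/5})$. For the deterministic flow it holds for all time, with vanishing error. In high dimension $d$, and for a bounded ratio of principal curvatures, the critical value of $\kappa$ is asymptotically $d/4$ for every choice of weights. Below it, and in particular for equal learning rates, the flow on a paraboloidal valley has isotropic initial conditions from which it converges at best polynomially. For a natural gradient flow with a fixed cost on quadratic valleys of any codimension, we find the exact threshold for global linear convergence. For larger $\kappa$ and nondegenerate curvature, its covariance asymptotically solves a perturbed operator scaling equation.
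\end{abstract}

\section{Introduction}

The CMA-ES \cite{HO,HMK} minimizes a black-box function by sampling from a Gaussian distribution and moving the mean and the covariance matrix toward the best ranked samples. Its pure rank-$\mu$ update is a stochastic natural gradient step \cite{ANOK}. For small learning rates it follows the flow of Information-Geometric Optimization (IGO) \cite{IGO}.

Akimoto \cite{Akimoto} asked which matrix this update aims at, and how fast the parameters converge. He replaced the rank-based weights with a fixed cost, a power of the volume of the sublevel set. For the resulting deterministic natural gradient descent (NGD) on monotone functions of a convex quadratic, he proved that the target is the inverse Hessian and that convergence is linear. The inverse Hessian has since been identified for the covariance of selected points \cite{SY} and for the Hessian estimation ES \cite{GK}. Gissler \cite{Gissler24} proved linear convergence of a stochastic CMA-ES on ellipsoidal functions and related its covariance to the inverse Hessian. Kimura and Akimoto \cite{KA} treat discrete-time IGO on quadratics and obtain convergence of the mean if the condition number is bounded sufficiently often.

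All these results concern an isolated minimizer with an invertible Hessian. When a problem has more parameters than conditions to satisfy, its minimizers typically form a manifold, and the Hessian vanishes along it. The Hessian then says nothing about the tangential part of the covariance matrix, and a quadratic model is of no use. Linear convergence to such minima is known for the isotropic (1+1)-ES under the Polyak--\L ojasiewicz inequality \cite{PL}. The recent local theory for non-elitist strategies \cite{Gissler26} requires a nondegenerate Hessian and does not adapt the covariance. To our knowledge, neither the target nor the speed of covariance adaptation has been determined at a curved manifold of minimizers.

In this paper we show that the covariance matrix learns the curvature of the manifold. There are three results.

First, let the minimizers form a hypersurface with definite second fundamental form $B$. For every $d\ge2$, every population size $n\ge 2$ and all nonnegative, nonincreasing, nonconstant weights, the pure rank-$\mu$ update CMA-ES makes its tangential covariance nearly proportional to $B^{-1}$ and converges linearly, while the condition number of the full covariance matrix grows exponentially (Theorem~\ref{thm:main}). The result is local. It needs small learning rates with a large enough ratio $\kappa=\eta_m/\eta_C$, and for the stochastic algorithm it covers a stretched exponential number of iterations. In the same regime it proves premature convergence on the HappyCat function, on which Beyer and Finck \cite{BF} observed that direct search methods fail.

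Second, a condition on $\kappa$ is necessary. As $d\to\infty$ with $\Cond(B)$ bounded, any $\kappa\ge(1/4+\epsilon)d$ suffices. For $1\le\kappa\le(1/4-\epsilon)d$, there are rotationally symmetric solutions of the flow on a paraboloidal valley that converge at best polynomially (Theorem~\ref{thm:threshold}). This includes the IGO flow proper, $\kappa=1$.

Third, for a continuous-time version of Akimoto's NGD we treat quadratic valleys of any dimension $p$ and any codimension (Theorem~\ref{thm:ngd}). Convergence is linear from every initial condition if $\kappa>(p+2)/4$, and this constant is sharp. If $\kappa\ge(p+2)^2/6$ and the curvature is nondegenerate, the tangential covariance asymptotically satisfies an explicit equation of operator scaling type.

Section~\ref{sec:algo} defines the algorithms and introduces coordinates adapted to a valley. Section~\ref{sec:flow} analyzes the rank-based flow on a paraboloidal valley. Section~\ref{sec:stoch} transfers the analysis to the stochastic algorithm and to general valleys. Section~\ref{sec:ngd} treats the NGD, and Section~\ref{sec:conc} concludes.

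\section{The Algorithms}\label{sec:algo}

\subsection{The Rank-$\mu$ Update and Its Flow}

Fix $n\ge2$ and weights $w_1\ge\dots\ge w_n\ge0$ with $\sum_i w_i=1$ and $w_1>w_n$. In iteration $t$, draw $X_1,\dots,X_n$ independently from $\mathcal N(m^t,C^t)$ and sort them so that $f(X_{1:n})\le\dots\le f(X_{n:n})$, breaking ties by index. With $\eta_C=\eta\in(0,1)$ and $\eta_m=\kappa\eta$, the update is
\begin{equation}\label{eq:cma}
\begin{aligned}
m^{t+1}&=m^t+\kappa\eta\sum_i w_i(X_{i:n}-m^t),\\
C^{t+1}&=C^t+\eta\sum_i w_i\bigl((X_{i:n}-m^t)(X_{i:n}-m^t)^\T-C^t\bigr).
\end{aligned}
\end{equation}
The \emph{rank-based flow} is the differential equation whose right-hand side is the expected increment divided by $\eta$. If $f(X)$ has no atoms for $X\sim\mathcal N(m,C)$, it reads
\begin{equation}\label{eq:flow}
\dot m=\kappa\,\E[W(X-m)],\qquad \dot C=\E\bigl[W\bigl((X-m)(X-m)^\T-C\bigr)\bigr].
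\end{equation}
Here $W=w(\Pr[f(X')\le f(X)\mid X])$ for an independent copy $X'$, and
\[
w(u)=n\sum_{i=1}^n w_i\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}.
\]
This Bernstein polynomial satisfies $0\le w\le n$, and $w'<0$ on $(0,1)$. The flow has bounded speed in the Fisher metric and so exists for all time. We shall use the constant
\[
\gamma=\E[\omega_0(z)(1-z^2)]>0,\qquad \omega_0(u)=w(\Pr[|z|\le|u|]),\quad z\sim\mathcal N(0,1).
\]

\subsection{The Deterministic NGD}

In \cite{Akimoto} the cost $V_f(X)$ is a monotone set function evaluated at the sublevel set $\{f\le f(X)\}$. We call \eqref{eq:flow} with $W=-V_f(X)/\E[V_f(X)]$ the \emph{NGD flow}. The division makes the weights independent of scale, as rank-based weights are. It replaces the normalization by a largest eigenvalue that is used in the discrete algorithm of \cite{Akimoto}.

\subsection{Basic Properties}

\noindent\textbf{Invariance.} The update \eqref{eq:cma} and its flow are invariant under strictly increasing transformations of $f$. They commute with affine transformations of the search space.

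\medskip
\noindent\textbf{Valley coordinates.} Write points as $(x,y)\in\R^p\times\R^k$, and let the valley be a graph $y=h(x)$. Put $m=(a,b)$. A sample has a unique representation
\[
X=(a+\Delta,\ b+P\Delta+e),\qquad \Delta\sim\mathcal N(0,S),\quad e\sim\mathcal N(0,R),
\]
with $\Delta$ and $e$ independent. Thus $S$ is the tangential block of $C$, and $R$ is its Schur complement. We call $\nu=b-h(a)$ the \emph{height} and $L=P-Dh(a)$ the \emph{tilt}. Equation \eqref{eq:flow} becomes
\begin{equation}\label{eq:coord}
\begin{gathered}
\dot a=\kappa\E[W\Delta],\qquad \dot\nu=L\dot a+\kappa\E[We],\qquad
\dot L=\E[We\Delta^\T]S^{-1}-D^2h(a)[\dot a],\\
\dot S=\E[W(\Delta\Delta^\T-S)],\qquad \dot R=\E[W(ee^\T-R)].
\end{gathered}
\end{equation}
To check this, apply a shear that makes $P=0$ at the given instant. The blocks of $\dot C$ are then $\dot S$, $\dot PS$ and $\dot R$.

\medskip
\noindent\textbf{Normalization.} Our model problem has $k=1$, $p=d-1$ and
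\[
f_0(x,y)=|r|,\qquad r=y-\norm{x}^2/2 .
\]
Put $s=\Tr S$ and define the \emph{normalized state} by
\[
v=\frac{\nu-s/2}{\sqrt R},\qquad \ell=L\sqrt{s/R},\qquad \zeta=\frac{s}{\sqrt R},\qquad \hat S=\frac Ss .
\]
With $z=e/\sqrt R$ and $\hat\Delta=\Delta/\sqrt s$, the residual of a sample is
\begin{equation}\label{eq:res}
\hat r=r/\sqrt R=v+z+\ell\hat\Delta-\tfrac{\zeta}{2}\bigl(\norm{\hat\Delta}^2-1\bigr).
\end{equation}
Let $\Gamma_s=\E[W(\norm{\hat\Delta}^2-1)]$ and $\Gamma_R=\E[W(z^2-1)]$. The rank-based flow on $f_0$ is the autonomous system
\begin{equation}\label{eq:norm}
\begin{aligned}
\ddt\ln s&=\Gamma_s,\qquad \ddt\ln\zeta=\Gamma_s-\tfrac12\Gamma_R,\qquad
\ddt\hat S=\E[W(\hat\Delta\hat\Delta^\T-\hat S)]-\Gamma_s\hat S,\\
\dot v&=\kappa\E[W(z+\ell\hat\Delta)]-\tfrac12(\zeta\Gamma_s+v\Gamma_R),\\
\dot\ell&=\E[Wz\hat\Delta^\T]\hat S^{-1}-\kappa\zeta\E[W\hat\Delta^\T]+\tfrac12(\Gamma_s-\Gamma_R)\ell .
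\end{aligned}
\end{equation}
The right-hand sides are smooth functions of the normalized state, including at $\zeta=0$. Indeed, if we integrate over $(\hat\Delta_i,\hat r_i)_{i\le n}$, the ranking does not depend on the state and the density is smooth in it. The system is symmetric under $\ell\mapsto-\ell$, so the set $\{\ell=0\}$ is invariant.

\section{Convergence Properties of the Rank-Based Flow}\label{sec:flow}

Throughout this section $f=f_0$, and $L=0$ unless stated otherwise. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $S$. Then
\[
r=\nu-Y,\qquad Y=\tfrac12\sum_i\lambda_i\xi_i^2-\sqrt R\,z,
\]
with independent standard normal $\xi_i$ and $z$. Let $\pi$, $\pi_i$ and $\pi_{ij}$ be the densities of $Y$, $Y+\lambda_i\mathcal E$ and $Y+\lambda_i\mathcal E+\lambda_j\mathcal E'$, where $\mathcal E,\mathcal E'$ are independent standard exponential variables. We have $W=\omega(r)$, where $\omega(u)=w(F(|u|))$ and $F(u)=\Pr[|r|\le u]$. Define the linear functional
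\[
D[\psi]=\int\omega'(\nu-y)\psi(y)\,\dd y=\int_0^\infty\bigl(\psi(\nu+u)-\psi(\nu-u)\bigr)|\omega'(u)|\,\dd u .
\]
For $u>0$,
\begin{equation}\label{eq:omega}
|\omega'(u)|=|w'(F(u))|\,\bigl(\pi(\nu+u)+\pi(\nu-u)\bigr)>0 .
\end{equation}

\begin{proposition}\label{prop:form}
The eigenvectors of $S$ and the order of its eigenvalues are preserved, and
\begin{gather*}
\dot\nu=\kappa R\,D[\pi],\qquad \dot R=R^2D[\pi'],\qquad \dot\lambda_i=-\lambda_i^2D[\pi_i],\\
\ddt\Cond(S)=-\lambda_1D[\pi_{1p}]\,(\Cond(S)-1).
\end{gather*}
Along a solution with $S=\lambda I$, the linearized equation for the tilt is scalar, with
\begin{equation}\label{eq:tilt}
\ddt\ln\norm{\ell}=R\,D[\pi_1']+(\kappa-\tfrac12)\ddt\ln\lambda+\ddt\ln\zeta,
\qquad |R\,D[\pi_1']|\le2n .
\end{equation}
\end{proposition}

\begin{proof}
Since $r$ is even in each $\xi_i$, the matrix $\dot S$ is diagonal in the eigenbasis of $S$. The variable $\xi_i^2/2$ has the gamma law of shape $1/2$, and weighting by $\xi_i^2$ changes the shape to $3/2$. This replaces $\pi$ with $\pi_i$. Weighting by $z$ or by $z^2-1$ applies $\sqrt R\,\dd/\dd y$ or $R\,\dd^2/\dd y^2$ to the density. Moreover,
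\begin{equation}\label{eq:res-id}
\pi=\pi_i+\lambda_i\pi_i',\qquad \pi_i=\pi_{ij}+\lambda_j\pi_{ij}',\qquad
\int\omega(\nu-y)\psi'(y)\,\dd y=D[\psi].
\end{equation}
The first three formulas now follow from \eqref{eq:coord}. By \eqref{eq:res-id}, $\pi_i-\pi_j=-(\lambda_i-\lambda_j)\pi_{ij}'$. Hence $\ddt\ln(\lambda_i/\lambda_j)=-(\lambda_i-\lambda_j)D[\pi_{ij}]$, which preserves the order and gives the fourth formula.

For $S=\lambda I$ and to first order in $L$, we have $\E[W\Delta^\T]=\lambda D[\pi_1]L$ and $\E[We\Delta^\T]S^{-1}=R\,D[\pi_1']L$. So $\dot L=(R\,D[\pi_1']+\kappa\dot\lambda/\lambda)L$. Since $\ell=L\zeta/\sqrt s$, this gives \eqref{eq:tilt}. The bound holds because $R\,D[\pi_1']=\E[W\xi_1^2(z^2-1)]$.
\end{proof}

The next proposition is the reason why the curvature is learned. It says that whenever the mean is at rest, the largest eigenvalue of $S$ decreases and the condition number moves toward one, whatever the weights are. We use Pr\'ekopa's theorem \cite{Prekopa}: marginals of log-concave functions, and hence their convolutions, are log-concave. The sign change argument is a classical one for monotone likelihood ratios \cite{Karlin}.

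\begin{proposition}\label{prop:sign}
Let $R>0$, $\lambda_1>0$ and $\lambda_1\ge\dots\ge\lambda_p\ge0$. If $D[\pi]=0$, then $D[\pi_1]>0$ and $D[\pi_{1p}]>0$.
\end{proposition}

\begin{proof}
The density $\pi$ need not be log-concave, but $\pi_1$ is. Indeed, $\lambda_1e^{y/\lambda_1}\pi_1(y)=\E[e^{Y/\lambda_1}\mathbf 1_{\{Y\le y\}}]$ is a constant multiple of
\[
\int\mathbf 1_{\{Y(\xi,z)\le y\}}\exp\Bigl(-\frac12\sum_i\Bigl(1-\frac{\lambda_i}{\lambda_1}\Bigr)\xi_i^2-\frac{z^2}2-\frac{\sqrt R\,z}{\lambda_1}\Bigr)\dd\xi\,\dd z .
\]
The integrand is log-concave in $(\xi,z,y)$, because $Y$ is convex and $\lambda_i\le\lambda_1$.

It follows that $\pi/\pi_1=1+\lambda_1\pi_1'/\pi_1$ is nonincreasing. With $\theta=\pi_1(\nu)/\pi(\nu)$, the function $\pi_1-\theta\pi$ is therefore nonpositive to the left of $\nu$ and nonnegative to the right. Thus
\begin{equation}\label{eq:sign}
D[\pi_1]-\theta D[\pi]=\int|\pi_1(y)-\theta\pi(y)|\,|\omega'(y-\nu)|\,\dd y .
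\end{equation}
This is positive, since $\pi_1$ and $\pi$ are different probability densities. The convolution $\pi_{1p}$ is also log-concave, so $\pi_1/\pi_{1p}=1+\lambda_p\pi_{1p}'/\pi_{1p}$ is nonincreasing. The same argument gives $D[\pi_{1p}]\ge\theta'D[\pi_1]$ with $\theta'=\pi_{1p}(\nu)/\pi_1(\nu)>0$.
\end{proof}

Next we show that the two scales balance. Put $\chi=\lambda_1/\sqrt R$, so that
\[
\ddt\ln\chi=-\lambda_1D[\pi_1]-\tfrac12\Gamma_R .
\]

\begin{proposition}\label{prop:box}
There are $N\ge1$ and $0<\chi_-<\chi_+$, depending only on $d$ and the weights, such that the following holds for all $R>0$ and $\lambda_1\ge\dots\ge\lambda_p\ge0$.
\begin{enumerate}
\item[(a)] If $|v|\ge N(1+\chi)$, then $vD[\pi]<0$.
\item[(b)] If $D[\pi]=0$, then $-\lambda_1D[\pi_1]-\frac12\Gamma_R$ is positive for $\chi\le\chi_-$ and negative for $\chi\ge\chi_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
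By scaling, let $\lambda_1+\sqrt R=1$. If we include $R=0$, the parameters $(\lambda,R)$ range over a compact set. On this set $\pi\in L^1$ is continuous, because one of the summands $\lambda_1\xi_1^2/2$ and $\sqrt Rz$ is always nondegenerate. Each nonzero summand of $Y$ has density at most $1/|y|$ at $y$. If $Y=y$, some summand has modulus at least $|y|/d$. Hence $\pi(y)\le d^2/|y|$.

(a) By \eqref{eq:omega},
\[
D[\pi]=\int_0^\infty|w'(F(u))|\bigl(\pi(\nu+u)^2-\pi(\nu-u)^2\bigr)\dd u .
\]
Take any sequence with $\nu\to+\infty$, and pass to a subsequence along which $\pi\to\pi_*$ in $L^1$ and almost everywhere. The positive term is $O(1/\nu)$. By Fatou's lemma, the lower limit of the subtracted term is at least $\int|w'(\int_y^\infty\pi_*)|\,\pi_*(y)^2\dd y>0$. The case $\nu\to-\infty$ is symmetric. So $\nu D[\pi]<0$ for all large $|\nu|$, uniformly in the parameters. Since $s\le p$, this proves (a).

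(b) By (a), $\nu$ is bounded on the set $\{D[\pi]=0\}$. At $\chi=0$ the density $\pi$ is standard normal. Then $D[\pi]=0$ forces $\nu=0$, and the expression in (b) equals $\gamma/2$. Continuity and compactness give $\chi_-$.

Now take a sequence with $D[\pi]=0$ and $R\to0$. Pass to a subsequence along which $\lambda$, $\nu$ and $\theta\in[0,\infty]$ converge, and $\pi,\pi_1$ converge in $L^1$ and almost everywhere. The limit of $W$ does not depend on $z$, so $\Gamma_R\to0$ by dominated convergence. By \eqref{eq:sign} and \eqref{eq:omega},
\[
D[\pi_1]\ge\int|\pi_1(y)-\theta\pi(y)|\;|w'(F(|y-\nu|))|\,\pi(y)\,\dd y .
\]
The limits of $\pi$ and $\pi_1$ are positive probability densities on $(0,\infty)$ with different means, so they are not proportional. Fatou's lemma gives $\liminf D[\pi_1]>0$. This yields $\chi_+$.
\end{proof}

For $K>1$ and $\zeta_1>0$, let $E(\zeta_1,K)$ be the set of normalized states with
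\[
\ell=0,\qquad \zeta=\zeta_1,\qquad |v|\le\zeta_1^{3/2},\qquad \Cond(S)\le K .
\]
In these states the curvature is just becoming visible to the ranking. We shall see that a run with a small initial step-size passes close to this set. The following definition collects what we prove about the subsequent motion.

\begin{definition}
The ratio $\kappa$ is \emph{$K$-admissible with rate $c>0$} if the following holds for every sufficiently small $\zeta_1$. There are a compact set $Q$ with $E(\zeta_1,K)\subset Q\subset\{\ell=0,\ \zeta>0,\ \hat S\succ0\}$ and a constant $M$ such that every solution starting in $Q$ satisfies:
\begin{enumerate}
\item[(A1)] for $t\ge M$ it lies in the interior of $Q$ relative to $\{\ell=0\}$;
\item[(A2)] $\Cond(S_t)-1\le Me^{-ct}(\Cond(S_0)-1)$ and $s_t\le Me^{-ct}s_0$;
\item[(A3)] if $S_0$ is a multiple of $I$, then $\norm{\partial\ell_t/\partial\ell_0}\le Me^{-ct}$.
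\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:flow}
For every $d\ge2$ there are $\kappa_0,c>0$, depending only on $d$ and the weights, such that every $\kappa\ge\kappa_0$ is $K$-admissible with rate $c$ for all $K>1$.
\end{theorem}

\begin{proof}
Use the coordinates $v$, $\chi$ and $\lambda_j/\lambda_1$ on the compact box
\[
\mathcal B=\{|v|\le N',\ 0\le\chi\le4\chi_+,\ 0\le\lambda_j/\lambda_1\le1\},\qquad N'=N(1+4\chi_+).
\]
Let $\Xi=\sqrt R\,D[\pi]=\E[Wz]$, a smooth function on $\mathcal B$. By \eqref{eq:norm}, $\dot v=\kappa\Xi+O(1)$, and the other coordinates have speed $O(1)$, with constants independent of $\kappa$. By Proposition~\ref{prop:box}(a), the flow points strictly inward at $|v|=N'$ when $\kappa$ is large.

Along the flow, the bounded function $\int_0^v\Xi\,\dd v$ has derivative $\kappa\Xi^2+O(1)$. So, as long as the solution is in $\mathcal B$,
\[
\int_{t_1}^{t_2}\Xi^2\,\dd t=O\bigl((1+t_2-t_1)/\kappa\bigr).
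\]
Let $\Gamma$ be continuous on a compact subset of $\mathcal B$ and negative wherever $\Xi=0$. Then $\Gamma\le-2c+A\Xi^2$ on this subset for some $c,A>0$. For large $\kappa$ it follows that
\begin{equation}\label{eq:avg}
\int_{t_1}^{t_2}\Gamma\,\dd t\le-c(t_2-t_1)+\tfrac1{10}
\end{equation}
on every time interval spent in the subset.

Apply \eqref{eq:avg} to $\ddt\ln\chi$ on $\{\chi\ge\chi_+\}$ and to $-\ddt\ln\chi$ on $\{\chi\le\chi_-\}$, using Proposition~\ref{prop:box}(b). A solution starting with $0<\chi\le3\chi_+$ therefore never leaves $\mathcal B$. It reaches $\chi\in[\chi_-,\chi_+]$ in a time that is bounded if the initial $\chi$ is bounded below, and afterwards $\chi\in[\chi_-/2,2\chi_+]$.

On the latter set apply \eqref{eq:avg} to $-\lambda_1D[\pi_1]$ and $-\lambda_1D[\pi_{1p}]$, using Proposition~\ref{prop:sign}. By Proposition~\ref{prop:form}, both $\lambda_1$ and $\Cond(S)-1$ decay at a rate $c$ that depends only on $d$ and the weights. For small $\zeta_1$ this proves (A1) and (A2) with
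\[
Q=\{|v|\le N',\ \zeta_1/p\le\chi\le3\chi_+,\ \Cond(S)\le K\}.
\]
Finally, \eqref{eq:tilt} gives (A3) as soon as $(\kappa-\frac12)c\ge2n+c$.
\end{proof}

The theorem needs a large $\kappa$ for a concrete reason. When the tangential variance shrinks, the mean residual $\nu-s/2$ changes by the sum of $p$ contributions. The mean has to make up for this using only the small variance $R$. The next theorem shows when it can do so in high dimension. Here $o(1)$ refers to $d\to\infty$ and is uniform in $\kappa$.

\begin{theorem}\label{thm:threshold}
Fix the weights, $K>1$ and $\epsilon\in(0,1/4)$. There is $d_0$ such that the following holds for $d\ge d_0$.
\begin{enumerate}
\item[(i)] Every $\kappa\ge(1/4+\epsilon)d$ is $K$-admissible with some rate. For small $\zeta_1$ and solutions starting in $E(\zeta_1,K)$, the upper and lower limits of $t^{-1}\ln s_t$ as $t\to\infty$ both equal
\[
-\frac{2\gamma}{d}\Bigl(1-\frac d{4\kappa}+o(1)\Bigr).
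\]
\item[(ii)] Let $1\le\kappa\le(1/4-\epsilon)d$, and let $\sigma$ be sufficiently small. The solution starting at $m=(0,p\sigma^2/2)$, $C=\sigma^2I$ satisfies, for some $c>0$ and all $t\ge0$,
\[
\min\{f_0(m_t),s_t\}\ge c\,(1+t)^{-\theta},\qquad \theta=\frac{2\kappa}{d-4\kappa}+o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Expansion of the drift.} The variable $Y$ has mean $s/2$, variance $V=R+\frac12\sum\lambda_i^2$ and third cumulant $k_3=\sum\lambda_i^3\le2\lambda_1V$. Suppose that $\Cond(S)\le K$ and $\nu-s/2=O(\lambda_1)$. For the moment scale so that $V=1$. Then $\lambda_1\le K\sqrt{2/p}$.

By concavity of the logarithm, the characteristic function of $Y-s/2$ at $u$ has modulus at most $(1+\lambda_1^2u^2)^{-1/(2\lambda_1^2)}$. Its logarithm is $-u^2/2+k_3(\mathrm iu)^3/6+O(\lambda_1^2u^4)$. Let $\varphi$ be the standard normal density. Fourier inversion gives, uniformly in $u$,
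\[
\pi(\nu+u)=\varphi(u)+(\nu-s/2)\varphi'(u)-\tfrac16k_3\varphi'''(u)+O(\lambda_1^2).
\]
In the same way, $\pi'$, $\pi_i'$ and $\pi_{ij}'$ at $\nu+u$ equal $\varphi'(u)+O(\lambda_1)$. The measure $|\omega'(u)|\dd u$ on $(0,\infty)$ has fixed mass and converges weakly to $|\omega_0'(u)|\dd u$. Also $2\int_0^\infty\varphi'|\omega_0'|=-\gamma$. Undo the scaling and put
\[
\vartheta=\frac1{3\gamma}\int_0^\infty\varphi'''|\omega_0'|,\qquad
q=\frac{\nu-s/2}{\lambda_1}+\vartheta\frac{k_3}{\lambda_1V}.
\]
We obtain $D[\pi]=-\gamma\lambda_1(q+o(1))/V$, while $D[\pi']$, $D[\pi_i']$ and $D[\pi_{ij}']$ equal $-\gamma(1+o(1))/V$. These estimates are uniform for $\Cond(S)\le K$, $|q|\le2|\vartheta|+4$ and $R>0$.

From now on, let a prime on a state variable denote the derivative in the time $\tau$ given by $\dd\tau=\gamma\,\dd t/V$. Proposition~\ref{prop:form} and \eqref{eq:res-id} give
\begin{equation}\label{eq:large}
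\begin{aligned}
\nu'&=-\kappa R\lambda_1(q+o(1)),&
\lambda_i'&=-\lambda_i^2\bigl(\lambda_i-\lambda_1q+o(\lambda_1)\bigr),\\
R'&=-R^2(1+o(1)),&
D[\pi_{1p}]&=\tfrac{\gamma}{V}\bigl(\lambda_1+\lambda_p-\lambda_1q+o(\lambda_1)\bigr).
\end{aligned}
\end{equation}

\emph{The height.} Let $\Theta=\kappa R+\frac12\sum\lambda_i^2$ and $q_*=k_3/(2\lambda_1\Theta)\in[0,1]$. By \eqref{eq:large},
\[
(\nu-s/2)'/\lambda_1=-\Theta(q-q_*+o(1)).
\]
The other terms of $(q-q_*)'$ come from $(\ln R)'$ and from $(\ln\lambda_i)'=O(\lambda_1^2)$. Their total modulus is at most $(2|\vartheta|+2)R+O(\lambda_1^2)$. Since $R\le\Theta/\kappa$ and $\lambda_1^2\le2K^2\Theta/p$, there is a positive number $\delta=(2|\vartheta|+2)/\kappa+o(1)$ such that
\begin{equation}\label{eq:slave}
|(q-q_*)'+\Theta(q-q_*)|<\delta\,\Theta .
\end{equation}
So the flow points strictly into $\{|q-q_*|\le\delta\}$. For $\kappa\ge1$ and large $d$, the assumed bound on $|q|$ holds on this set.

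\emph{Proof of (i).} Now $\delta=o(1)$. Put $Z=R/\lambda_1^2$ and $\beta=2\kappa/p\ge\frac12+2\epsilon$. Then
\[
1-q_*\ge\frac{\kappa R}{\Theta}\ge\frac{\beta Z}{1+\beta Z},
\]
with equality when $S$ is a multiple of $I$. Consider
\[
Q=\{|q-q_*|\le\delta,\ \epsilon\le Z\le(p/\zeta_1)^2,\ \Cond(S)\le K\}.
\]
It contains $E(\zeta_1,K)$ for small $\zeta_1$, because $q$ and $q_*$ tend to zero on that set as $\zeta_1\to0$. On $Q$, \eqref{eq:large} gives $D[\pi_{1p}]>0$ and $\lambda_1'<0$, as well as
\[
(\ln Z)'=\lambda_1^2\bigl(-Z(1+o(1))+2(1-q_*)+o(1)\bigr).
\]
This is negative for $Z\ge3$. It is positive at $Z=\epsilon$, because
\begin{equation}\label{eq:Z}
-Z+\frac{2\beta Z}{1+\beta Z}=\frac{\beta Z}{1+\beta Z}\Bigl(2-\frac1\beta-Z\Bigr)
\end{equation}
and $2-1/\beta\ge4\epsilon$. Thus the flow points strictly into $Q$, and it enters $Q\cap\{Z\le3\}$ in bounded time. Compactness gives (A1) and (A2). Property (A3) follows from \eqref{eq:tilt} and $D[\pi_1']<0$.

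Since $\Cond(S)\to1$, \eqref{eq:Z} shows that eventually $Z=2-1/\beta+o(1)$. Then $\ddt\ln R=-(2\gamma/p)(Z+o(1))$. As $s/\sqrt R$ stays between positive constants, the stated rate follows.

\emph{Proof of (ii).} Here $S=\lambda I$ for all time. Initially $q$ and $q_*$ are $O(\sigma^2)$, so $|q-q_*|\le\delta$ for all time by \eqref{eq:slave}. Hence $\nu=\frac p2\lambda(1+o(1))$ and $q\le1+\delta$. Since $\kappa\delta/p=o(1)$, \eqref{eq:large} gives
\[
(\ln\nu)'\ge\beta_1(\ln R)'
\]
for a constant $\beta_1=2\kappa/d+o(1)\in(0,1/2)$. So $\nu$ and $\lambda$ are bounded below by positive multiples of $R^{\beta_1}$. Since $V\ge p\lambda^2/2$ and $\dot R\ge-2\gamma R^2/V$, the time derivative of $R^{2\beta_1-1}$ is bounded above. Therefore $R\ge c(1+t)^{-1/(1-2\beta_1)}$. As $f_0(m)=\nu$, the claim holds with $\theta=\beta_1/(1-2\beta_1)$.
\end{proof}

The function $f_0^2$ is smooth and satisfies the Polyak--\L ojasiewicz inequality $\norm{\nabla f_0^2}^2\ge4f_0^2$. Part (ii) shows that this does not give linear convergence of the full-covariance IGO flow. For $\kappa=1$ even the polynomial exponent tends to zero as $d\to\infty$.

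\section{Convergence Properties of the Stochastic Algorithm}\label{sec:stoch}

\begin{assumption}\label{asm}
The function $f:\R^d\to\R$ is measurable. In orthonormal coordinates $(x,y)\in\R^{d-1}\times\R$, and in a neighborhood of the origin,
\[
f=g\bigl(u(x,y)\,|y-h(x)|^\alpha+f_1(x,y)\bigr).
\]
Here $g$ is strictly increasing, $u$ is positive and Lipschitz, and $\alpha>0$. The function $h$ is $C^3$, with $h(0)=0$, $Dh(0)=0$ and $B=D^2h(0)$ positive definite. Either $f_1=0$, or $f_1$ is Lipschitz and $\alpha<1/2$.
\end{assumption}

The matrix $B$ is the second fundamental form of the valley $\mathcal M=\{y=h(x)\}$ at the origin. Suppose that a smooth function has a smooth hypersurface of local minimizers with definite second fundamental form, and that its Hessian is nonzero there. By Taylor's formula it satisfies the assumption with $\alpha=2$ and $f_1=0$.

\begin{theorem}\label{thm:main}
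Let $d\ge2$ and let $f$ satisfy Assumption~\ref{asm}. Suppose that one of the following holds, where $\kappa_0$ and $d_0$ also depend on the weights:
\begin{enumerate}
\item[(a)] $\kappa\ge\kappa_0(d)$;
\item[(b)] $\kappa\ge(1/4+\epsilon)d$, $\Cond(B)<K$ and $d\ge d_0(\epsilon,K)$, for some $\epsilon\in(0,1/4)$ and $K$.
\end{enumerate}
Then there are $c,M>0$ with the following property. For every $\varepsilon>0$, every sufficiently small $\sigma$, and then every sufficiently small $\eta$, run \eqref{eq:cma} from $C^0=\sigma^2I$ and $\norm{m^0}\le\sigma$, and put $T_\sigma=M\ln(1/\sigma)$. With probability at least $1-\exp(-\eta^{-1/5})$, all iterations with $T_\sigma/\eta\le t\le\exp(\eta^{-1/5})$ satisfy
\begin{gather}
\Cond(S^tB)\le1+\varepsilon,\label{eq:m1}\\
M^{-1}\lambda_{\max}(C^t)^2\le\lambda_{\min}(C^t)\le M\lambda_{\max}(C^t)^2,\label{eq:m2}\\
\operatorname{dist}(m^t,\mathcal M)+\norm{C^t}\le M\sigma^2e^{-c(\eta t-T_\sigma)},\qquad
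\norm{m^t}\le M\sigma T_\sigma .\label{eq:m3}
\end{gather}
In case (a), $c$ depends only on $d$ and the weights.

The rank-based flow from the same initial condition satisfies \eqref{eq:m1}--\eqref{eq:m3} for all $t\ge T_\sigma$, with $t$ in place of $\eta t$. Its mean converges to a point $(a_\infty,h(a_\infty))\in\mathcal M$, and $\Cond(S_t\,D^2h(a_\infty))\to1$.
\end{theorem}

The proof uses the ODE method \cite{Benaim,AAH}. We compare the ranking on $f$ with the ranking on a local model, as Gissler \cite{Gissler26} does for a quadratic model.

\begin{proof}
Change the $x$-coordinates linearly so that $B=I$. In case (a), take any $K>\Cond(S^0)$. By Theorems~\ref{thm:flow} and~\ref{thm:threshold}, $\kappa$ is $K$-admissible with some rate $c$. If $f_1=0$, we may take $\alpha=1$ by changing $g$ and $u$. The constants below are chosen in the order $\zeta_1$, $Q$, $T$, $M_0$, $\varepsilon$, $\sigma$, $\eta$.

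\emph{Step 1: the run almost solves the model equation.} Write \eqref{eq:norm} as $\dot U=\mathcal F(U)$ for $U=(v,\ell,\ln\zeta,\hat S,\ln s)$. Define $U^t$ for the algorithm using the true graph $h$. Stop the run when one of the bounds
\begin{equation}\label{eq:stop}
|v|,\ \norm{\ell},\ \zeta,\ \Cond(S)\le M_0,\qquad \norm{a}\le\sqrt\sigma,\qquad s+R\le\sigma
\end{equation}
fails. On this region $\mathcal F$ is bounded and Lipschitz.

Suppose that the standard normal vectors of one iteration have norm at most $\ln(1/\sigma)$. Up to logarithmic factors, we then have three estimates. By Taylor's formula, $(y-h(x))/\sqrt R$ differs from \eqref{eq:res} by $O(\sqrt\sigma)$. The factor $u$ differs from $u(0)$ by $O(\sqrt\sigma)$. Since $s\le M_0\sqrt R$, the term $f_1$ varies over the samples by $O(R^{1/4})$, and $R^{1/4}/R^{\alpha/2}\le\sigma^{1/4-\alpha/2}$ when $\alpha<1/2$.

So $f$ ranks the samples by numbers that differ from $|\hat r_i|^\alpha$ by at most a positive power of $\sigma$. The $\hat r_i$ are independent, and their densities are at most one because of the term $z$ in \eqref{eq:res}. Hence the rankings by $f$ and by $|\hat r|$ differ with probability at most a positive power of $\sigma$.

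To expand the increment of $U$, apply the affine map that sends the current mean to zero and the current covariance to $\operatorname{diag}(\hat S,1)$. The transformed graph has bounded value and bounded first three derivatives near zero, by \eqref{eq:stop}. Suppose that all standard normal vectors have squared norm at most $\eta^{-1/4}$. Then $U^{t+1}-U^t$ equals its first-order term up to $O(\eta^{3/2})$. The first-order term is $\eta$ times the right-hand side of \eqref{eq:norm}, with $\E[W\,\cdot\,]$ replaced by the weighted sample sum and with a factor $D^2h(a)=I+O(\sqrt\sigma)$ in the second term of $\dot\ell$. It is $O(\eta^{3/4})$. By the Cauchy--Schwarz inequality, its conditional mean divided by $\eta$ differs from $\mathcal F(U^t)$ by at most a positive power of $\sigma$.

The truncation fails with probability $O(\exp(-\eta^{-1/4}/4))$ per iteration. Apply Azuma's inequality on windows of at most $\lceil1/\eta\rceil$ iterations, and take a union bound. Interpolate $U$ linearly in the time $\eta t$. There is $\theta\in(0,1)$ such that, with the stated probability and until the run is stopped or the horizon is reached,
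\begin{equation}\label{eq:delta}
\Bigl\lVert U(t_2)-U(t_1)-\int_{t_1}^{t_2}\mathcal F(U)\,\dd t\Bigr\rVert\le\delta:=\sigma^\theta
\qquad(0\le t_2-t_1\le1).
\end{equation}
The same argument shows that the sum of $\eta\max_i\norm{\hat\Delta_i}$ over any such window is $O(1)$. By Gronwall's lemma, on a time interval of fixed length $U$ stays within $O(\delta)$ of the exact solution of \eqref{eq:norm} with the same initial state.

\emph{Step 2: the valley looks flat.} Initially $|v|\le1+O(\sigma)$ and $\ell=O(\sigma)$, while $\zeta$ is of order $\sigma$ and $\Cond(S)<K$. On $\{\zeta=0,\ell=0\}$ the matrix $S$ is constant and $\dot v=\kappa\Xi-v\Gamma_R/2$. There $\Xi$ and $\Gamma_R$ are functions of $v$ that do not depend on $d$, with $v\,\Xi<0$ for $v\ne0$, $\Xi'(0)=-\gamma$ and $\Gamma_R(0)=-\gamma$. After enlarging $\kappa_0$ and $d_0$, we thus have $v\dot v\le-v^2$ for $|v|\le2$.

Consequently, after a time independent of $\sigma$, the run is in a prescribed small neighborhood of $\{v=0,\ell=0,\zeta=0\}$, with $\zeta$ still of order $\sigma$ and $\ell=O(\delta)$. In this neighborhood, and for $\Cond(S)\le K$, exact solutions satisfy
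\begin{align*}
\ddt|v|&\le-|v|+O(\zeta^2+\norm{\ell}),&
\ddt\norm{\ell}&\le-\tfrac\gamma4\norm{\ell},\\
\tfrac\gamma4&\le\ddt\ln\zeta\le\gamma,&
\norm{\ddt\hat S}+|\ddt\ln s|&=O(\zeta+\norm{\ell}).
\end{align*}
The first inequality has no term linear in $\zeta$. Indeed, for $\ell=0$ the quantities $\Xi$ and $\Gamma_R$ depend only on the law of $\hat r$, and $\zeta$ multiplies an independent centered variable in \eqref{eq:res}. The second holds because $\dot\ell$ vanishes at $\ell=0$ and has linearization $-\gamma\ell/2$ at $v=\zeta=0$.

Apply these bounds on successive unit intervals, with an error $O(\delta)$ on each. Then $\zeta$ grows geometrically and reaches a fixed small $\zeta_1$ at a time of order $\ln(1/\sigma)$. Until then,
\[
\ell=O(\delta),\qquad |v|=O(e^{-t}+\zeta^2+\delta),
\]
and the total change of $\hat S$ and $\ln s$ is $O(\zeta_1+\delta\ln(1/\sigma))$. Choose $\zeta_1$ so small that $\Cond(S)$ stays below $K$ and the term $O(\zeta_1^2)$ is below $\zeta_1^{3/2}$. At the time when $\zeta=\zeta_1$, the distance from the state to $E(\zeta_1,K)$ then tends to zero with $\sigma$.

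\emph{Step 3: the curvature is learned.} Let $Q$ be given by admissibility. Let $\mathcal N_\varepsilon$ consist of the states with $\norm{\ell}\le\varepsilon$ and $\Cond(S)\le1+\varepsilon$ that belong to $Q$ after $\ell$ is set to zero. Fix $T$ so large that (A1) holds at time $T$, and that the factor $Me^{-cT}$ in (A2) and (A3) is at most $\min\{1/4,e^{-3cT/4}\}$.

For small $\varepsilon$, the time-$T$ map of \eqref{eq:norm} sends $\mathcal N_\varepsilon$ into the interior of $\mathcal N_{\varepsilon/2}$. To see this, note that $\norm{\ell_T}\le\varepsilon/3$ by (A3) and continuity. By the symmetry $\ell\mapsto-\ell$, the other coordinates differ by $O(\varepsilon^2)$ from those of the solution with $\ell=0$, to which (A1) and (A2) apply. During $[0,T]$ we have $\Cond(S)-1=O(\varepsilon)$.

Solutions from $E(\zeta_1,K)$ lie in the interior of $\mathcal N_\varepsilon$ at a common time, by (A1) and (A2). Compactness and \eqref{eq:delta} show that, for small $\sigma$, the run also enters $\mathcal N_\varepsilon$ by time $T_\sigma$. It then returns to $\mathcal N_\varepsilon$ after every period $T$, and each period multiplies $s$ by at most $e^{-cT/2}$. All exact orbits used above satisfy bounds on $|v|,\norm{\ell},\zeta,\Cond(S)$ that do not depend on $\varepsilon$ or $\sigma$. Take $M_0$ larger than these bounds.

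Throughout the run, $s=O(\sigma^2)$ and $R=(s/\zeta)^2=O(\sigma^2)$. In unit time $a$ moves by $O(\sqrt s)$, so $a=O(\sigma\ln(1/\sigma))$. Hence \eqref{eq:stop} never fails. After time $T_\sigma$, $\zeta$ lies between two positive constants. So $R$ is of order $s^2$ and $\nu=O(s)$, and the slope $P=L+Dh(a)$ is bounded. It follows that $\lambda_{\max}(C)$ is of order $s$ and $\lambda_{\min}(C)$ is of order $R$. This proves \eqref{eq:m1}--\eqref{eq:m3}, after renaming $c$ and $\varepsilon$.

\emph{Step 4: the flow.} The flow satisfies \eqref{eq:delta} for all time, by the comparison of rankings alone. Steps 2 and 3 therefore apply with no horizon, and $m$ converges to a point of $\mathcal M$. Recenter at this point and change the $x$-coordinates so that $D^2h(a_\infty)=I$. For small $\sigma$ this changes the normalized state so little that it still lies in $\mathcal N_\varepsilon$ at the return times. In the new coordinates the error in \eqref{eq:delta} tends to zero as $t\to\infty$. Step 3 now applies successively with $\varepsilon/2,\varepsilon/4,\dots$, and gives $\Cond(S_tD^2h(a_\infty))\to1$.
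\end{proof}

By affine invariance, any other shape of the initial covariance matrix can be used, with $\Cond(B)$ and $\norm{m^0}$ measured in the corresponding metric.

The constant $1/4$ in (b) cannot be lowered. As $\eta\to0$, the algorithm converges in probability to the flow on bounded time intervals. Theorem~\ref{thm:threshold}(ii) therefore contradicts \eqref{eq:m3} on $f_0$ when $1\le\kappa\le(1/4-\epsilon)d$.

The term $f_1$ shows that learning the curvature can also stop the search. The HappyCat function \cite{BF} with its usual exponent is
\[
\bigl|\norm{X}^2-d\bigr|^{1/4}+\frac1{2d}\norm{X+\mathbf 1}^2 .
\]
Its unique global minimizer is $-\mathbf 1$, but Assumption~\ref{asm} holds at every point of the sphere $\norm{X}^2=d$. Under the conditions of Theorem~\ref{thm:main}, a run started near any point of this sphere stays within $O(\sigma\ln(1/\sigma))$ of it while the covariance collapses exponentially. The flow does so forever, although $f$ decreases along the sphere toward $-\mathbf 1$.

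\section{The Deterministic NGD in Arbitrary Codimension}\label{sec:ngd}

Let $p,k\ge1$ and $d=p+k$, and let $B_1,\dots,B_k$ be arbitrary symmetric $p\times p$ matrices. Consider
\[
f=g(\norm{r}^2),\qquad r=y-h(x),\qquad h_j(x)=\tfrac12x^\T B_jx ,
\]
with $g$ strictly increasing. A general positive definite form in $r$ reduces to this one by a linear change of $y$. The sublevel sets have infinite volume, so we take as cost their volume within $\{\norm{x}\le1\}$, raised to the power $2/k$. This cost is proportional to $\norm{r}^2$. Formally setting $p=0$ gives the cost of \cite{Akimoto}.

Put $J=\frac12\E\norm{r}^2$ and $\mathsf B_j=S^{1/2}B_jS^{1/2}$. We call the curvature \emph{nondegenerate} if
\begin{equation}\label{eq:cap}
\inf_{S\succ0,\ \det S=1}\ \sum_j\Tr\mathsf B_j^2>0 .
\end{equation}
This is the semistability condition of Kempf and Ness \cite{KN}. Gressman \cite{Gressman} uses infima of this kind to define the affine curvature of submanifolds. By the inequality of arithmetic and geometric means, \eqref{eq:cap} holds whenever some linear combination of the $B_j$ is invertible.

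\begin{theorem}\label{thm:ngd}
For every $\kappa>0$ and every initial condition, the NGD flow exists for all time and $\Cond(R)\to1$. Let $\beta=\min\{2,4\kappa/(p+2)\}$.
\begin{enumerate}
\item[(i)] If $\kappa>(p+2)/4$, then for every initial condition
\[
\limsup_{t\to\infty}\frac{\ln J}{t}\le-\Bigl(\frac k2+\frac{p\beta^2}{8(\beta-1)}\Bigr)^{-1}.
\]
For $\kappa\ge(p+2)/2$ the right-hand side is $-2/d$.
\item[(ii)] If $\kappa<(p+2)/4$, $k=1$ and $B_1=I$, the solution starting at $m=(0,b)$, $C=\sigma^2I$ with $0<b\le(p+2)\sigma^2/2$ satisfies $J\ge c(1+t)^{-\beta/(1-\beta)}$ for some $c>0$.
\item[(iii)] If $\kappa\ge(p+2)^2/6$ and \eqref{eq:cap} holds, then for every initial condition
\begin{equation}\label{eq:scaling}
\frac{k}{\Tr R}\sum_j\Bigl(\mathsf B_j^2-\frac{\Tr\mathsf B_j}{4\kappa-2}\,\mathsf B_j\Bigr)\longrightarrow\frac12I .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
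Use the time $\tau$ given by $\dd\tau=\dd t/J$, so that the weight in \eqref{eq:coord} becomes $-\norm{r}^2/2$. Let $L_j$ be the rows of $L$, and put
\[
\rho_j=\nu_j-\tfrac12\Tr\mathsf B_j,\quad
u=L^\T\rho-\sum_jB_jSL_j^\T,\quad
G=L^\T L+\sum_j(B_jSB_j-\rho_jB_j).
\]
Gaussian integration by parts in \eqref{eq:coord} gives
\begin{equation}\label{eq:ngd}
\nu'=-\kappa LSu-\kappa R\rho,\quad
L_j'=-(RL)_j+\kappa u^\T SB_j,\quad
S'=-SGS,\quad R'=-R^2 .
\end{equation}
Moreover, $J=J_0+\frac12\Tr R$, where
\[
J_0=\tfrac12\norm{\rho}^2+\tfrac12\Tr(LSL^\T)+\tfrac14\sum_j\Tr\mathsf B_j^2 .
\]
The gradients of $J_0$ in $\nu$, $L$ and $S$ are $\rho$, $LS$ and $G/2$. Hence
\begin{equation}\label{eq:diss}
J_0'=-\kappa u^\T Su-\kappa\rho^\T R\rho-\Tr(RLSL^\T)-\tfrac12\Tr\bigl((SG)^2\bigr).
\end{equation}
Thus $J$ decreases. This bounds the speed in the Fisher metric, so the solution exists for all later $\tau$.

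We have $(R^{-1})'=I$. Start the clock at $\tau_0=\norm{R_0^{-1}}$. Then $R\succeq I/\tau$ and $\tau R=I+O(1/\tau)$. In particular $\Cond(R)\to1$, and $t=\int J\,\dd\tau\to\infty$.

(i) Since $(\Tr\mathsf B_j)^2\le p\Tr\mathsf B_j^2$, the number $A=\Tr(SG)$ satisfies
\[
A=\Tr(LSL^\T)+\sum_j\bigl(\Tr\mathsf B_j^2-\rho_j\Tr\mathsf B_j\bigr)\ge2J_0-\frac{p+2}2\norm{\rho}^2 .
\]
Therefore $\kappa\norm{\rho}^2\ge\beta(J_0-A/2)$. By \eqref{eq:diss},
\[
J_0'\le-\frac\beta\tau J_0+\frac{\beta A}{2\tau}-\frac{A^2}{2p}\le-\frac\beta\tau J_0+\frac{p\beta^2}{8\tau^2}.
\]
As $\beta>1$, it follows that
\begin{equation}\label{eq:apriori}
\limsup_{\tau\to\infty}\tau J_0\le\frac{p\beta^2}{8(\beta-1)} .
\end{equation}
So $\limsup\tau J\le\Lambda$, where $\Lambda$ is the expression in parentheses in (i). Hence $t\le(\Lambda+o(1))\ln\tau$ and $\ln J\le-\ln\tau+O(1)$, which proves (i).

(ii) Here $L=0$, $S=\lambda I$ and $R=1/\tau$. Equation \eqref{eq:ngd} reads $\lambda'=-\lambda^2(\lambda-\rho)$ and $\nu'=-\kappa\rho/\tau$, with $\nu=\rho+p\lambda/2$. The region $\rho\le\lambda$ contains the initial state. It is invariant, since $\lambda'=0$ and $\nu'<0$ on its boundary. In this region $\rho\le2\nu/(p+2)\le\lambda$. So $\nu'\ge-\beta\nu/(2\tau)$, and $J\ge p\lambda^2/4\ge c\tau^{-\beta}$. Then $t\ge c'(\tau^{1-\beta}-\tau_0^{1-\beta})$, and (ii) follows.

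(iii) Replace $(\nu,L,S)$ with $(\tau^{1/2}\nu,\tau^{1/4}L,\tau^{1/2}S)$, keep the same letters, and use $\ln\tau$ as time. The function $J_0$ of the new variables is the old $\tau J_0$. The first three equations of \eqref{eq:ngd} gain the terms $\nu/2$, $L/4$ and $S/2$, and $R$ is replaced by $\tau R$. Now $\beta=2$, so \eqref{eq:apriori} gives $\limsup J_0\le p/2$. In particular $\rho$, $LS^{1/2}$ and the $\mathsf B_j$ are bounded. By the Cauchy--Schwarz inequality $\norm{\nu}^2\le(p+2)J_0$, so eventually $\norm{\nu}^2\le3\kappa$.

Consider
\[
H=J_0-\frac{\norm{\nu}^2}{4\kappa}-\frac14\ln\det S .
\]
Condition \eqref{eq:cap} bounds $\det S$ from above, so $H$ is bounded below. With $\norm{\cdot}_F$ the Frobenius norm, its derivative is
\begin{multline*}
-\kappa\Bigl\lVert\rho-\frac{\nu}{2\kappa}\Bigr\rVert^2-\frac12\Bigl\lVert S^{1/2}GS^{1/2}-\frac12I\Bigr\rVert_F^2\\
-\frac34\Tr(LSL^\T)-\kappa u^\T Su+\frac12\nu^\T LSu+O(1/\tau).
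\end{multline*}
When $\norm{\nu}^2\le3\kappa$, the term $\frac12\nu^\T LSu$ is at most $\frac38\Tr(LSL^\T)+\frac\kappa2u^\T Su$. The error $O(1/\tau)$ is integrable in $\ln\tau$. So the two squared norms and $\Tr(LSL^\T)$ are integrable. Their derivatives are polynomials in the bounded quantities $\rho$, $LS^{1/2}$, $\mathsf B_j$ and $\tau R$. Hence all three tend to zero.

The first of these limits says that $\rho_j-\Tr\mathsf B_j/(4\kappa-2)\to0$. Inserting this and $LS^{1/2}\to0$ into $S^{1/2}GS^{1/2}\to I/2$, and returning to the original variables, gives \eqref{eq:scaling}.
\end{proof}

Without the term containing $\kappa$, equation \eqref{eq:scaling} says that $\sum_j\mathsf B_j^2$ is a multiple of the identity. This is the operator scaling equation \cite{Gurvits} for the tuple $(B_1,\dots,B_k)$, and it characterizes the minimizers in \eqref{eq:cap}. For $k=1$ and $B_1\succ0$, all eigenvalues of $\mathsf B_1/\sqrt R$ approach the unique positive root of a common quadratic equation. Then $\Cond(SB_1)\to1$, in agreement with Theorem~\ref{thm:main}. The threshold $(p+2)/4$ also agrees asymptotically with Theorem~\ref{thm:threshold}.

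\section{Conclusion}\label{sec:conc}

We have identified what covariance matrix adaptation learns on a strictly convex hypersurface of minimizers. With a small initial step-size and small learning rates of large enough ratio, the pure rank-$\mu$ update CMA-ES learns the inverse of the second fundamental form and converges linearly, for every population size. The ratio of the learning rates matters: in high dimension its critical value is $d/4$, whatever the weights. For the NGD flow on quadratic valleys we have obtained global results in every codimension, including the exact threshold and, under \eqref{eq:cap} and a larger ratio, the equation \eqref{eq:scaling} for the learned covariance.

Several questions remain open. Our theorem for the stochastic algorithm is local and has a finite horizon. An almost sure result would require control of rare excursions with a large tilt. For rank-based weights we have not treated indefinite curvature or higher codimension. Below the threshold we have analyzed only symmetric solutions. Finally, the standard CMA-ES adds step-size adaptation and evolution paths and uses $\eta_m=1$. Our results do not cover it, but they suggest testing it on curved valleys with large populations, where the default ratio $\eta_m/\eta_C$ falls below $d/4$.

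\end{document}
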